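\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\IEEEoverridecommandlockouts
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\tr}{^{\top}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\cut}{\mathrm{cut}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Approximate Wireline Equivalent for Binary ADT Networks with Independent Link Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and M\'edard placed the deterministic wireless networks of Avestimehr, Diggavi and Tse (ADT networks) within algebraic network coding. One difference from wireline networks remained: the coefficients of the wireless medium cannot be chosen. We show that independent link erasures, when the nodes learn of them, make the cost of this difference small for every topology and every set of connections.

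Let the field have characteristic two. Let the links fail independently of each other and over time, each with probability at least $\varepsilon$, where $0<\varepsilon\le 1/2$. If all nodes know the current failures, the linear coding capacity region is within a factor $\exp(2\varepsilon)/\varepsilon$ of that of a wireline network on the same ports and links. The same holds for the Shannon capacity region, when the wireline codes are linear at the ports and arbitrary at the nodes. Cycles are allowed.

If failures are learned only after they occur, a further factor of at most $\Lambda=2+\ln(\Delta/p)$ is lost. Here $\Delta$ is the largest number of links into a port, and $p$ is the smallest probability that a link is up. This second bound also holds for failures correlated within a time slot, and its term $\ln\Delta$ is sharp. Consequently, for $k$ unicast connections in a bi-directional network with independent failures as above, delayed knowledge suffices to achieve the cut-set bound within a factor $O(\varepsilon^{-1}\Lambda\log(k+1))$.
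\end{abstract}

\section{Introduction}\label{sec:introduction}

The ADT model \cite{adt} describes broadcast and interference by linear maps over a finite field. Kim and M\'edard \cite{km} wrote it in the algebraic language of \cite{algebraic}, with the aim of carrying results on wireline network coding over to wireless networks. They obtained min-cut theorems for multicast, multiple multicast, disjoint multicast and two-level multicast (see also \cite{krv}), and they added random erasures and cycles to the model. For a general connection set they gave only a sufficient condition. They also identified what separates the two settings. In a wireline network every coefficient is a design variable, whereas the entries that describe the wireless medium are fixed.

For general connections one cannot expect a capacity formula, since even approximate linear solvability of wireline networks is undecidable \cite{ky}. One can, however, ask for a reduction. Does every linear code for the wireline network with the same links give a comparable code for the wireless network? Without erasures the answer is no. If $k$ destinations all hear the sum of $k$ sources, their total rate is one, while separate links would carry $k$.

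In this paper, we show that independent erasures change the answer. We work in characteristic two, and assume that each link fails with probability at least $\varepsilon\le1/2$. If the nodes know the current failures, every vector linear wireline code can be run over the wireless network with a loss in rate of at most $\exp(2\varepsilon)/\varepsilon$. For $\varepsilon=1/2$ this is less than $5.44$. The factor does not depend on the size of the network, its degrees, its cycles, or the connections. If the nodes know only past failures, the additional loss is $2+\ln(\Delta/p)$, with $\Delta$ and $p$ as in the abstract. Conversely, the wireline network can run every wireless code without loss.

Reference \cite{kem} proves an exact wireline equivalence for networks of independent point-to-point channels, and gives bounding models for small multiterminal channels. The work closest to ours is that of Kannan and Viswanath \cite{kv}. They convert wireless channels into bit pipes, route over the pipes, and obtain approximate min-cut theorems for multiple unicast in bi-directional networks. Their fading results use current channel knowledge, and their results with delayed knowledge concern networks made of separate broadcast and multiple access channels. Routing cannot give a reduction for general networks (Example \ref{ex:butterfly}). We instead make the medium itself perform arbitrary matrix operations, and we allow broadcast and interference on the same links under delayed knowledge.

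Our proofs build on several known ideas. Waiting for suitable channel states comes from ergodic interference alignment \cite{ergodic} and from \cite{jeon}. The matrix identity in Section \ref{sec:algebraic} is modelled on Sch\"onhage's simultaneous computation of an outer and an inner product \cite{schonhage}, and on the use of tensor powers for rectangular matrix multiplication \cite{lotti}. Recycling overheard signals in stages of increasing order is due to \cite{gt}\cite{mat}, for one transmitter. Reference \cite{vahid} combines past symbols at two separate transmitters. References \cite{abdoli}\cite{castanheira} show that delayed knowledge gives growing gains with many transmitters, in layered networks and in the interference channel; \cite{castanheira} obtains order $\sqrt{k}$ degrees of freedom for $k$ users. To our knowledge, neither the reduction for arbitrary connections nor a logarithmic bound on the cost of delay in arbitrary ADT networks was known. Our codes have very large block lengths, and we make no claim of efficiency.

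Section \ref{sec:model} defines the two networks. Section \ref{sec:algebraic} gives the algebraic construction, and Section \ref{sec:equivalence} derives the equivalence from it. Section \ref{sec:delayed} treats delayed knowledge of the failures. Section \ref{sec:mincut} gives the min-cut theorem for bi-directional networks, and Section \ref{sec:limits} shows which losses are unavoidable.

\section{Network Model}\label{sec:model}

Throughout, $q$ is a power of two; the original ADT model has $q=2$. Rates and entropies are measured in symbols of $\F$.

As in \cite{km}, each node $V$ of a network $G$ has input ports $I(V)$ and output ports $O(V)$. A link $e=(u,v)\in\m{E}$ goes from an output port $u$ to an input port $v$. The network may have cycles. A \emph{pattern} $f\in\{0,1\}^{\m{E}}$ has $f_e=1$ when link $e$ is up. Let $G_f$ be the matrix with entry $f_e$ in row $v$ and column $u$ for each link $e=(u,v)$, and zeros elsewhere. If the output ports send the vector $x_t$ in slot $t$, the input ports receive
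\begin{equation}
y_t=G_{f_t}x_t .
\end{equation}
The patterns $f_1,f_2,\ldots$ are independent of the messages and i.i.d.\ with law $\pi$. Link $e$ is up with probability $p_e>0$. We write $p=\min_e p_e$, and $\Delta$ for the largest number of links entering one input port.

\begin{definition}
Let $0<\varepsilon\le1/2$. The failures are \emph{$\varepsilon$-independent} if $\pi$ is a product law and $1-p_e\ge\varepsilon$ for every link $e$.
\end{definition}

The two factors in our results are
\begin{equation}
\Gamma=\frac{\exp(2\varepsilon)}{\varepsilon},\qquad
\Lambda=2+\ln\frac{\Delta}{p}.
\end{equation}

A \emph{connection set} consists of finitely many independent uniform messages. Each originates at one node and is wanted by some set of nodes. In slot $t$, a node transmits a function of its messages, its earlier receptions, and the patterns that it knows. We consider three kinds of knowledge, common to all nodes:
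\begin{enumerate}
\item \emph{delayed}: $f_1,\ldots,f_{t-1}$;
\item \emph{current}: $f_1,\ldots,f_t$;
\item \emph{non-causal}: the whole sequence.
\end{enumerate}
The decoders know the whole sequence. A code is \emph{linear} if, for each fixed pattern sequence, all its encoders and decoders are $\F$-linear. The capacity regions $\m{R}_\del\subseteq\m{R}_\cur\subseteq\m{R}_\nc$ are the closures of the sets of rate vectors achievable with vanishing error probability. Linear codes define $\m{L}_\del\subseteq\m{L}_\cur\subseteq\m{L}_\nc$ in the same way.

\subsection{The Wireline Counterpart}

\begin{definition}
The wireline network $W=W(G)$ has a vertex for each node and each port of $G$. It has an edge of capacity $1$ from $V$ to each $u\in O(V)$, an edge of capacity $p_e$ from $u$ to $v$ for each link $e=(u,v)$, and an edge of capacity $1$ from each $v\in I(V)$ to $V$.
\end{definition}

There are no failures, no broadcast constraints and no interference in $W$. An output port may send different combinations on different links, and an input port may combine or ignore its links as it likes.

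A code for $W$ is a fixed finite sequence of steps, each of which sends one symbol on one edge. A node sends any function of its messages and earlier receptions. A port sends a linear combination of its earlier receptions. The code has length $b$ if each edge of capacity $c$ carries at most $cb$ symbols. Let $\m{R}(W)$ be the closure of the rates achievable with vanishing error as $b\to\infty$. Let $\m{L}(W)$ be the corresponding region for error-free codes that are linear everywhere. Thus $\m{L}(W)$ is the usual vector linear network coding region of $W$.

\begin{example}\label{ex:butterfly}
Let $k$ sources, each with one output port, be linked to a relay with one input and one output port. Destination $i$ wants the message of source $i$. It hears the relay on one port, and all sources other than $i$ on a second port. Let $p_e=1/2$. Sending sums achieves rate $1/2$ for every connection in $W$. All routes pass through the relay, so routing achieves a common rate of at most $1/k$.
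\end{example}

\subsection{Parallel Copies of a Code}\label{sec:copies}

We shall run many copies of one code, and their errors must not accumulate. Suppose that the code has error probability at most $\eta$, where $0<\eta<1/8$.

For a fixed pattern sequence, a linear code either never errs or errs on at least half of the message values. Hence it is error-free on a set of sequences of probability at least $1-2\eta$.

For a general code we use the standard outer code. Spread each message over $M$ copies with a code of distance greater than $4\eta M$. By the Gilbert--Varshamov bound, the rate of this code can be $1-4\eta-h(4\eta)$, where $h$ is the binary entropy. Add an independent uniform offset, known to all nodes, to each message of each copy. The copies then err independently, so the probability that more than $2\eta M$ of them err tends to zero. The offsets can be fixed by averaging. The loss in rate vanishes with $\eta$.

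\section{Algebraic Formulation}\label{sec:algebraic}

We first describe the work of the ports in a code for $W$ by polynomial matrices in a delay variable $D$. Consider a code of length $b$ with $J$ steps. Run $M$ copies in a pipeline, with step $j$ of copy $i$ performed in \emph{round} $i+j$. This takes at most $M+J$ rounds.

Let $x_u(s)\in\F^b$ list the symbols sent to output port $u$ in round $s$, with one coordinate for each step that uses the edge into $u$. Unused coordinates are zero. Similarly, let $y_v(s)\in\F^b$ list the symbols that input port $v$ sends to its node. Write $x_u(D)=\sum_s x_u(s)D^s$, and likewise $y_v(D)$.

Let $\m{A}_e$ be the set of steps that use link $e=(u,v)$. The symbol of a step $a\in\m{A}_e$ is a linear combination of earlier symbols of the same copy. Its sequence of values is therefore $\alpha_a\tr x_u(D)$ for a vector $\alpha_a\in\F[D]^b$. Each entry of $\alpha_a$ is a coding coefficient times $D^d$, where $d$ is the difference of the two step numbers. In the same way, this symbol enters $y_v(D)$ through a vector $\gamma_a\in\F[D]^b$. Hence
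\begin{equation}\label{eq:ports}
y_v(D)=\sum_{e=(u,v)}B_e\,x_u(D),
\end{equation}
where the sets $\m{A}_e$ are disjoint and
\begin{equation}\label{eq:B}
B_e=\sum_{a\in\m{A}_e}\gamma_a\alpha_a\tr,\qquad |\m{A}_e|\le p_e b.
\end{equation}
A node computes $x_u(s)$ from its messages and from its own vectors $y_v(s')$ with $s'<s$. It follows that the pipeline can be run on any medium that realizes (\ref{eq:ports}) round by round.

The matrices $B_e$ are arbitrary and need not commute. Over several slots, a wireless link applies only a diagonal 0--1 matrix, and the frequencies of the patterns are dictated by $\pi$. The next theorem overcomes both restrictions, with one encoding filter and one decoding filter shared by all ports.

\begin{theorem}[Emulation Theorem]\label{thm:emulation}
Let the failures be $\varepsilon$-independent, let the matrices $B_e$ have the form (\ref{eq:B}), and let $\delta>0$. There are integers $n,L\ge1$, patterns $f^1,\ldots,f^n$, and $n\times bL$ matrices $\Phi,\Psi$ over $\F[D]$ with the following properties.
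\begin{enumerate}
\item For every link $e$,
\begin{equation}\label{eq:emulation}
\Psi\tr\diag(f^1_e,\ldots,f^n_e)\,\Phi=I_L\otimes B_e .
\end{equation}
\item Each pattern $f$ occurs at most $(\Gamma+\delta)\,bL\,\pi(f)$ times among $f^1,\ldots,f^n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: four matrices.} Take a large integer $r\ge\sum_e|\m{A}_e|$, and regard the sets $\m{A}_e$ as disjoint subsets of $\{1,\ldots,r\}$. Let $\alpha$ and $\gamma$ be the $r\times b$ matrices with rows $\alpha_a\tr$ and $\gamma_a\tr$, the remaining rows being zero. Define
\[
X=\begin{pmatrix}\alpha\\ I_b\\ 0\end{pmatrix},\quad
Y=\begin{pmatrix}\gamma\\ \alpha\tr\gamma\\ I_b\end{pmatrix},
\]
\[
P=\begin{pmatrix}I_r\\ 0\\ \gamma\tr\end{pmatrix},\quad
Q=\begin{pmatrix}I_r\\ \alpha\tr\\ 0\end{pmatrix}.
\]
The row blocks have sizes $r,b,b$, so the rows are indexed by $\m{A}=\{1,\ldots,r+2b\}$. Let $E_e$ be the diagonal 0--1 matrix whose ones are at $\m{A}_e\subseteq\m{A}$. Since the ring $\F[D]$ is commutative of characteristic two, direct multiplication gives
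\begin{gather}
Y\tr X=0,\qquad Y\tr P=0,\qquad Q\tr X=0,\label{eq:zero}\\
Q\tr P=I_r,\qquad Y\tr E_eX=B_e.\label{eq:nonzero}
\end{gather}

\emph{Step 2: one block of patterns.} Put $N=\lfloor\varepsilon r/b\rfloor$. For $\mathbf a=(a_1,\ldots,a_N)\in\m{A}^N$, let $z(\mathbf a)$ be the pattern in which $z_e(\mathbf a)$ is the parity of the number of coordinates lying in $\m{A}_e$. For any pattern $g$, the \emph{block with base $g$} is the list of the patterns $g+z(\mathbf a)$, $\mathbf a\in\m{A}^N$, with addition modulo two. In characteristic two, the diagonal matrix of link $e$ over this block is
\begin{equation}\label{eq:kronecker}
\Theta_e=g_eI+\sum_{d=1}^N I^{\otimes(d-1)}\otimes E_e\otimes I^{\otimes(N-d)} .
\end{equation}
For $c=1,\ldots,N$, define
\begin{align*}
\Phi_c&=P^{\otimes(c-1)}\otimes X\otimes P^{\otimes(N-c)},\\
\Psi_c&=Q^{\otimes(c-1)}\otimes Y\otimes Q^{\otimes(N-c)}.
\end{align*}
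We evaluate $\Psi_{c'}\tr\Theta_e\Phi_c$ one summand of (\ref{eq:kronecker}) at a time. Each summand contains $E_e$ in at most one position.

Suppose that $c\ne c'$. If position $c$ does not contain $E_e$, it contributes the factor $Q\tr X=0$. Otherwise position $c'$ contributes $Y\tr P=0$. Thus every summand vanishes.

Suppose that $c=c'$. A summand without $E_e$ in position $c$ has the factor $Y\tr X=0$. By (\ref{eq:nonzero}), the remaining summand gives
\[
\Psi_c\tr\Theta_e\Phi_c=I_r^{\otimes(c-1)}\otimes B_e\otimes I_r^{\otimes(N-c)} .
\]
Therefore $[\Phi_1\cdots\Phi_N]$ and $[\Psi_1\cdots\Psi_N]$ satisfy (\ref{eq:emulation}) for this block, after a permutation of columns that does not depend on $e$. The number of copies of $B_e$ is $L_0=Nr^{N-1}$, whatever the base $g$. As $r\to\infty$,
\begin{equation}\label{eq:cost}
\frac{|\m{A}|^N}{bL_0}=\frac{r}{bN}\Bigl(1+\frac{2b}{r}\Bigr)^{N}\longrightarrow\Gamma .
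\end{equation}

\emph{Step 3: matching the failure law.} Let $\nu_r$ be the law of $z(\mathbf a)$ for uniform $\mathbf a$. For a set $S$ of links, put $r_S=\sum_{e\in S}|\m{A}_e|$. The sets $\m{A}_e$ are disjoint, so
\begin{align*}
\mathbb{E}\,(-1)^{\sum_{e\in S}z_e(\mathbf a)}
&=\Bigl(1-\frac{2r_S}{r+2b}\Bigr)^N\\
&\longrightarrow\prod_{e\in S}\exp(-2\varepsilon|\m{A}_e|/b).
\end{align*}
These are the Fourier coefficients of $\nu_r$. Hence $\nu_r$ converges to the product law in which coordinate $e$ equals one with probability
\[
\sigma_e=\tfrac12\bigl(1-\exp(-2\varepsilon|\m{A}_e|/b)\bigr)<\tfrac12 .
\]
By (\ref{eq:B}), $\sigma_e\le\varepsilon p_e\le\min(p_e,1-p_e)$. Thus the number $\mu_e=(p_e-\sigma_e)/(1-2\sigma_e)$ lies in $[0,1]$. Let $\mu$ be the product law with these probabilities. Since $\mu_e(1-\sigma_e)+(1-\mu_e)\sigma_e=p_e$, the convolution $\mu*\nu_r$ converges to $\pi$.

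Now take $\lceil m\mu(g)\rceil$ blocks with base $g$, for each $g$. Concatenate the blocks, and let $\Phi$ and $\Psi$ be the direct sums of their matrices. Then (\ref{eq:emulation}) holds with $L\ge mL_0$. A pattern $f$ occurs
\[
|\m{A}|^N\sum_g\lceil m\mu(g)\rceil\,\nu_r(f+g)
\le|\m{A}|^N\bigl(m(\mu*\nu_r)(f)+1\bigr)
\]
times. Every $\pi(f)$ is positive. By (\ref{eq:cost}), the right side divided by $bmL_0\pi(f)$ tends to $\Gamma$ as $r,m\to\infty$. There are finitely many patterns, so property 2) holds for large $r$ and $m$.
\end{IEEEproof}

\section{Equivalence with Wireline Networks}\label{sec:equivalence}

Theorem \ref{thm:emulation} asks for channel uses with prescribed patterns. We give this task a name, since it is the only place where knowledge of the failures is used.

\begin{definition}
A \emph{request} is a pair $(f,x)$. The pattern $f$ is known to all nodes, and each node knows the coordinates of the vector $x$ at its own output ports. The request is \emph{served} when each node knows the coordinates of $G_fx$ at its own input ports. A \emph{batch of weight $w$} is a list of requests in which each pattern $f$ occurs at most $w\pi(f)$ times.
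\end{definition}

With current knowledge, the nodes can send in each slot the first unserved request whose pattern has just appeared. By the law of large numbers, this serves a batch of weight $w$ within $(1+\delta)w$ slots, with probability tending to one as $w\to\infty$.

\begin{theorem}[Equivalence Theorem]\label{thm:equivalence}
For every network with $\varepsilon$-independent failures and every connection set,
\begin{align*}
\Gamma^{-1}\m{L}(W)&\subseteq\m{L}_\cur\subseteq\m{L}_\nc\subseteq\m{L}(W),\\
\Gamma^{-1}\m{R}(W)&\subseteq\m{R}_\cur\subseteq\m{R}_\nc\subseteq\m{R}(W).
\end{align*}
The last inclusion in each line holds for every law $\pi$.
\end{theorem}

\begin{IEEEproof}
We begin with the last inclusion. Take a non-causal code of large length $n$ and error probability at most $\eta<1/8$. With probability at least $1/2$, every link $e$ is up in at most $(1+\delta)p_en$ slots. Hence some sequence with this property has conditional error probability at most $2\eta$. Fix that sequence. In $W$, process the slots in order. Each output port copies its symbol to the links that are up, and each input port forwards the sum of what it receives. This is a code for $W$ of length $\lceil(1+\delta)n\rceil$. If the original code is linear, the new code is linear and, by Section \ref{sec:copies}, error-free. Let $\delta,\eta\to0$.

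For the first inclusion, take a code for $W$ with length $b$, $J$ steps and rate vector $R$. Form its pipeline of $M$ copies, and apply Theorem \ref{thm:emulation} to its matrices $B_e$. We run $L$ pipelines side by side, so that $x_u(s)$ and $y_v(s)$ now lie in $\F^{bL}$.

In round $s$, the node owning port $u$ computes $x_u(s)$, and then the coefficient $\xi_u(s)\in\F^n$ of $D^s$ in $\Phi\,x_u(D)$. It can do so because $\Phi$ is a polynomial matrix. The network serves $n$ requests. The $j$-th has pattern $f^j$, and its vector consists of the $j$-th coordinates of the $\xi_u(s)$. The node owning port $v$ thereby learns
\[
\zeta_v(s)=\sum_{e=(u,v)}\diag(f_e^1,\ldots,f_e^n)\,\xi_u(s).
\]
By (\ref{eq:emulation}),
\[
\Psi\tr\zeta_v(D)=\sum_{e=(u,v)}(I_L\otimes B_e)\,x_u(D)=y_v(D).
\]
Since $\Psi$ is also polynomial, the node obtains $y_v(s)$ by the end of round $s$. Thus all $L$ pipelines run exactly as they would in $W$.

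Run $m$ such systems together. Each round is then a batch of weight $w=m(\Gamma+\delta)bL$, and we allot it $\lceil(1+\delta)w\rceil$ slots. There are at most $M+J$ rounds, so all of them succeed with probability tending to one as $m\to\infty$. In total $mLM$ copies of the code are run, and the rate vector tends to
\[
\frac{M}{M+J}\cdot\frac{R}{(1+\delta)(\Gamma+\delta)} .
\]
An error-free linear code for $W$ gives a linear code for $G$. For a general code, we add the outer code of Section \ref{sec:copies}. Letting $M\to\infty$ and $\delta\to0$ completes the proof.
\end{IEEEproof}

In Example \ref{ex:butterfly} with independent failures, Theorem \ref{thm:equivalence} gives every connection a rate above $1/11$, for all $k$. The theorem also compares wireless networks with each other.

\begin{corollary}[Cost of Additional Interference]
Let $G$ have any failure law. Let $G'$ have the same nodes and ports, all the links of $G$, and any number of further links. Suppose that $G'$ has $\varepsilon$-independent failures, and that $p'_e\ge\lambda p_e$ on the links of $G$, where $0<\lambda\le1$. Then, for every connection set,
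\[
(\lambda/\Gamma)\,\m{R}_\nc(G)\subseteq\m{R}_\cur(G').
\]
\end{corollary}

\begin{IEEEproof}
A code of length $b$ for $W(G)$ is a code of length $\lceil b/\lambda\rceil$ for $W(G')$. Apply the last inclusion of Theorem \ref{thm:equivalence} to $G$ and the first to $G'$.
\end{IEEEproof}

\section{Network with Delayed Knowledge of Erasures}\label{sec:delayed}

A transmitter usually learns of an erasure only after it has transmitted. It then cannot wait for the right pattern. We show that a batch can still be served, at a logarithmic cost.

The idea is seen with two requests $(f,x)$ and $(f',x')$. Suppose that $x$ happens to be sent under $f'$, and $x'$ under $f$. Both are completed by delivering the single vector $x-x'$ under both patterns. Each transmitter can form its own coordinates of $x-x'$, so the transmitters need not cooperate.

\begin{theorem}[Serving a Batch with Delayed Knowledge]\label{thm:batch}
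Let $\pi$ be any law, and let $\delta>0$. With delayed knowledge, a batch of weight $w$ can be served by linear operations within $(\Lambda+\delta)w$ slots. The scheme fails only on a set of pattern sequences whose probability tends to zero as $w\to\infty$.
\end{theorem}

\begin{IEEEproof}
A \emph{request of order $d$} is a pair $(\mathbf f,x)$, where $\mathbf f=(f^1,\ldots,f^d)$ is a tuple of patterns. It is served when all the requests $(f^i,x)$ are served. Write $\pi(\mathbf f)=\prod_i\pi(f^i)$ and $\kappa=\lceil\Delta/p\rceil$. We use stages $d=1,\ldots,\kappa$. Stage $d$ starts with a list of requests of order $d$ that has two properties:
\begin{enumerate}
\item serving the list suffices to serve the original batch;
\item each tuple $\mathbf f$ occurs at most $(w/d)\pi(\mathbf f)+o(w)$ times.
\end{enumerate}
For $d=1$ the list is the batch itself.

\emph{Stage $d<\kappa$.} Send the vector of each request once. This takes at most $w/d+o(w)$ slots. Append the pattern that actually occurred to the tuple of the request. By the law of large numbers, with probability tending to one, each $(d+1)$-tuple $\mathbf f$ now occurs at most $(w/d)\pi(\mathbf f)+o(w)$ times.

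Let $c(\mathbf f)$ be the largest number of occurrences of a cyclic shift of $\mathbf f$. Cyclic shifts have equal probability, so $c(\mathbf f)$ obeys the same bound. For each $\mathbf f$, create $\lceil c(\mathbf f)/(d+1)\rceil$ groups labelled $\mathbf f$. A group has $d+1$ places, and place $j$ is reserved for a request whose tuple is
\[
(f^{j+1},\ldots,f^{d+1},f^1,\ldots,f^j).
\]
For a given tuple and a given $j$, exactly one label reserves place $j$ for that tuple, and this label is one of its cyclic shifts. Hence at least $c(\mathbf f)$ places are reserved for $\mathbf f$, and every request can be given a place. Fill the empty places with the zero vector, which needs no transmission. The grouping depends only on past patterns, so all nodes can compute it.

Consider a group labelled $\mathbf f$, with vectors $x^1,\ldots,x^{d+1}$. The vector $x^i$ was sent under $f^i$ or is zero, so $G_{f^i}x^i$ is already known at the input ports. Replace the group by the $d$ requests
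\[
(\mathbf f,\;x^j-x^{d+1}),\qquad j=1,\ldots,d,
\]
of order $d+1$. Once these are served, subtraction gives $G_{f^i}(x^j-x^i)$ for all $i$ and $j$. Each input port then recovers its coordinate of
\[
G_{f^i}x^j=G_{f^i}(x^j-x^i)+G_{f^i}x^i .
\]
This serves every member of the group, which proves property 1) for the new list. The tuple $\mathbf f$ occurs in that list
\[
d\,\Bigl\lceil\frac{c(\mathbf f)}{d+1}\Bigr\rceil\le\frac{w}{d+1}\,\pi(\mathbf f)+o(w)
\]
times, which is property 2).

\emph{Stage $\kappa$.} There are $m\le w/\kappa+o(w)$ requests, so each output port holds $m$ symbols. For $\lceil(1+\delta/2)w\rceil$ slots, each output port sends a linear combination of its symbols. The coefficients are independent, uniform and known to all nodes. With probability tending to one, every link is up in at least $(1+\delta/4)pw$ of these slots. Condition on such a pattern sequence.

Fix an input port $v$ and a nonzero value of the at most $\Delta m$ symbols held by the ports linked to $v$. One of these ports holds a nonzero vector. In the slots in which its link to $v$ is up, the symbols received at $v$ are independent and uniform. Since $\Delta m\le pw+o(w)$, the probability that some nonzero value gives an all-zero reception is at most
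\[
q^{\Delta m-(1+\delta/4)pw}\longrightarrow0 .
\]
Thus every input port recovers all symbols of all ports linked to it, which serves the remaining requests. The coefficients can be fixed by averaging.

The total number of slots is at most
\[
w\Bigl(\sum_{d=1}^{\kappa-1}\frac1d+1+\frac\delta2\Bigr)+o(w).
\]
Since $\kappa-1<\Delta/p$ and $\Delta/p\ge1$, the sum is at most $1+\ln(\Delta/p)$.
\end{IEEEproof}

\begin{theorem}[Cost of Delay]\label{thm:delay}
For every network, every law $\pi$ and every connection set,
\[
\Lambda^{-1}\m{R}_\nc\subseteq\m{R}_\del,\qquad
\Lambda^{-1}\m{L}_\nc\subseteq\m{L}_\del .
\]
In particular, if the failures are $\varepsilon$-independent, then
\[
(\Gamma\Lambda)^{-1}\m{L}(W)\subseteq\m{L}_\del\subseteq\m{L}(W),
\]
and the same holds with $\m{R}$ in place of $\m{L}$.
\end{theorem}

\begin{IEEEproof}
Take a non-causal code of length $n$ and error probability at most $\eta$. Draw $M$ independent \emph{virtual} pattern sequences from $\pi^n$, and give them to all nodes in advance. Run $M$ copies of the code, each as if its virtual sequence were the true one. Slot $t$ of all the copies forms a batch. With probability tending to one as $M\to\infty$, each of these $n$ batches has weight $(1+\delta)M$. Serve them in order by Theorem \ref{thm:batch}. This takes at most $nM(1+\delta)(\Lambda+\delta)$ slots.

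For a general code, apply the outer code of Section \ref{sec:copies}. For a linear code, discard the copies whose virtual sequence is not error-free; their fraction is at most $2\eta+o(1)$ with high probability. Fix the virtual sequences by averaging, and let $\delta,\eta\to0$. The last statement follows from Theorem \ref{thm:equivalence}.
\end{IEEEproof}

Cycles allow the network to supply its own feedback. In the \emph{packet version} of the model, each port carries a vector in $\F^\ell$ per slot, a failure affects the whole vector, and rates are counted in packets.

\begin{corollary}[No Side Information]\label{cor:packets}
Let the failures be $\varepsilon$-independent, and let every node be reachable from every other node. Let $R\in\m{L}(W)$ and $\delta>0$. For all large $\ell$, the packet version has a code with error probability at most $\delta$ and rates at least $R_i/(\Gamma\Lambda)-\delta$, in which no encoder or decoder is given any pattern.
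\end{corollary}

\begin{IEEEproof}
Use the code from the proof of Theorem \ref{thm:equivalence}, and serve its batches by Theorem \ref{thm:batch}. Patterns are needed only at the ends of stages. There are at most $\kappa(M+J)$ stages, however large $w$ is.

Reserve one header coordinate for each output port. That port sends $1$ there, and the other ports send $0$. Each input port can then read its row of $G_{f_t}$. Every other coordinate carries a separate copy of the code. These copies see the same patterns, so they succeed together.

After each stage, insert $\tau$ slots in which the packet is divided into one segment for each output port. In its segment a port sends all rows known to its node, and elsewhere it sends zeros. Choose $\tau$, independently of $w$, so that with probability at least $1-\delta/2$ all rows reach all nodes after every stage. Next choose $w$ so large that these slots are negligible and the code fails with probability at most $\delta/2$. Finally choose $\ell$ so large that the rows fit in a segment and the header is negligible.
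\end{IEEEproof}

\section{Approximate Min-cut Max-flow Theorem}\label{sec:mincut}

Consider $k$ unicast connections from $S_i$ to $T_i$. For a set $\Omega$ of nodes, let $G_{f,\Omega}$ be the submatrix of $G_f$ from the output ports in $\Omega$ to the input ports outside $\Omega$. The cut-set region $\m{R}_\cut$ consists of the nonnegative vectors $R$ such that, for all $\Omega$,
\begin{equation}\label{eq:cut}
\sum_{i:\,S_i\in\Omega,\ T_i\notin\Omega}R_i\le\mathbb{E}\,\rank G_{f,\Omega}.
\end{equation}
The cut-set argument of \cite{adt}, conditioned on the pattern sequence, gives $\m{R}_\nc\subseteq\m{R}_\cut$.

Note that (\ref{eq:cut}) averages each cut separately. The time-average min-cut of \cite{km} minimizes first, and is not an upper bound on capacity. For two independent links in series, each up with probability $1/2$, it equals $1/4$, while a relay with a buffer achieves $1/2$.

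Call $G$ \emph{bi-directional} if the input and output ports of each node are paired, $u\leftrightarrow\bar u$, so that each link $(u,v)$ has a reverse link $(\bar v,\bar u)$ that is up with the same probability.

We use the following result of \cite{ckrv}, in the form stated in \cite[Theorem 1]{kv}. Give each node $V$ monotone submodular functions $\rho_V^+$ and $\rho_V^-$, zero on the empty set, on its outgoing and incoming links. Assume that each link has a reverse, and that $\rho_V^-$ agrees with $\rho_V^+$ under reversal. A multicommodity flow is feasible if it loads each set $A$ of links leaving $V$ by at most $\rho_V^+(A)$, and each set $A$ of links entering $V$ by at most $\rho_V^-(A)$. To evaluate a cut, assign each link leaving $\Omega$ to its tail or its head, add the values of these functions on the assigned sets, and minimize over assignments. If $R$ respects all cut values, then $R/(c\log(k+1))$ is carried by a feasible flow, where $c$ is an absolute constant.

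\begin{theorem}[Multiple Unicast Theorem]\label{thm:mincut}
For $k$ unicast connections in a bi-directional network with $\varepsilon$-independent failures,
\[
\frac{\m{R}_\cut}{c\,\Gamma\Lambda\log(k+1)}\subseteq\m{L}_\del\subseteq\m{R}_\nc\subseteq\m{R}_\cut .
\]
With current knowledge the factor $\Lambda$ can be omitted.
\end{theorem}

\begin{IEEEproof}
Define
\[
\rho_V^+(A)=\sum_{u\in O(V)}\min\Bigl(1,\sum_{e\in A\text{ leaving }u}p_e\Bigr),
\]
and define $\rho_V^-$ in the same way from the input ports. These functions are monotone and submodular, and they agree under reversal. A feasible flow loads each link $e$ by at most $p_e$ and each port by at most $1$. It is therefore a routing solution for $W$.

Fix a cut and an assignment. Write $G_{f,\Omega}$ as a sum of matrices, one for each port, containing the links assigned to that port. Each summand is supported on one row or one column. Its expected rank is thus at most $1$, and at most the sum of $p_e$ over its links. By subadditivity of rank, the value of the cut is at least $\mathbb{E}\,\rank G_{f,\Omega}$. Hence $\m{R}_\cut/(c\log(k+1))\subseteq\m{L}(W)$, and Theorems \ref{thm:equivalence} and \ref{thm:delay} apply.
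\end{IEEEproof}

The statement for current knowledge is close to the fading results of \cite{kv}; the statement for delayed knowledge is the new part. By Corollary \ref{cor:packets}, a connected bi-directional network with long packets approaches the rates guaranteed for delayed knowledge without any side information.

\section{Unavoidable Losses}\label{sec:limits}

We now show that some knowledge of the failures, a logarithmic loss for delay, and some dependence on $\varepsilon$ are all necessary, even for nonlinear codes. The \emph{common rate} of a region is the largest $R$ such that $(R,\ldots,R)$ lies in it. The first converse below is the argument of \cite{mat}, written for our model. The last is a genie argument of the kind used in \cite{shomorony}.

\begin{theorem}[Lower Bounds on the Factors]\label{thm:limits}
For every $k\ge2$, there are networks with $k$ unicast connections and independent failures as follows.
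\begin{enumerate}
\item A bi-directional network with $\Delta=k$ and $p_e=1/2$, whose common rate is $1$ in $\m{L}(W)$, at least $1-1/k$ in $\m{L}_\cur$, and at most $1/\ln k$ in $\m{R}_\del$.
\item An acyclic network with $p_e=1/2$, whose common rate is $1$ in $\m{L}(W)$, and at most $1/k$ if only the decoders know the patterns.
\item A bi-directional network whose links fail with probability $\varepsilon=1/(2k(k+1))$, and whose common rate is at least $1/2$ in both $\m{L}(W)$ and $\m{R}_\cut$, but at most $3/(2k)$ in $\m{R}_\nc$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Take one source with $k$ port pairs, and $k$ destinations with one pair each. Link every pair of the source to every destination in both directions. Routing in $W$ gives common rate $1$, which is also the capacity of a destination's port.

The forward channel is a uniform binary $k\times k$ matrix. Its kernel over $\mathbb{F}_2$ has expected size less than $2$, so its expected rank exceeds $k-1$. With current knowledge, the source can deliver one fresh symbol to each destination in a maximal set of independent rows. Time-sharing over relabellings of the destinations gives common rate $1-1/k$.

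Now take a code of length $n$ with delayed knowledge. Let $U_j$ be message $j$, let $Y_{[j]}$ be the sequences received by the first $j$ destinations, and let $\mathbf f$ be the pattern sequence. Let $U$ be any set of messages. The forward rows in slot $t$ are i.i.d., and independent of the messages, the current input and the past. Condition on $U$, on $f_1,\ldots,f_t$, and on the past of $Y_{[j+1]}$. Then any $j$ of the $j+1$ current received symbols have the same conditional entropy. By Han's inequality, this entropy is at least $j/(j+1)$ times that of all $j+1$ symbols. Sum over $t$, noting that future patterns are independent of the rest and that conditioning reduces entropy. This gives
\[
\frac{H(Y_{[j]}\mid U,\mathbf f)}{j}\ge\frac{H(Y_{[j+1]}\mid U,\mathbf f)}{j+1}.
\]
Put $a_j=H(Y_{[j]}\mid U_1,\ldots,U_{j-1},\mathbf f)/j$ and $a_{k+1}=0$. By Fano's inequality,
\begin{align*}
nR_j-o(n)&\le I(U_j;Y_{[j]}\mid U_1,\ldots,U_{j-1},\mathbf f)\\
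&\le j(a_j-a_{j+1}).
\end{align*}
Since $a_1\le n$, we obtain $\sum_jR_j/j\le1$, and the claim follows.

2) Delete the reverse links from the network above. The input is now independent of the patterns. The messages, the rows of destination $j$ and its receptions therefore have a joint law that does not depend on $j$, and are independent of the other rows. The first destination can imitate every decoder, so $\sum_jR_j\le1$.

3) Give each $S_j$ and $T_i$ one port pair, and link $S_j$ and $T_i$ in both directions when $j\ge i$. There are $k(k+1)$ links. The direct links give common rate $1-\varepsilon$ in $W$. With probability at least $1/2$ no link fails. In that case, the connections separated by any cut index a triangular submatrix with unit diagonal. Hence the common rate $1/2$ satisfies (\ref{eq:cut}).

Give an observer the pattern sequence and, in each slot, the sum of all source symbols and the symbol sent on each failed link. Given the patterns, these symbols have entropy at most $3/2$ per slot. Suppose that the observer has reconstructed all transmissions of $S_j$ and $T_j$ for $j<i$. By subtraction it finds the receptions of $T_i$, and hence the transmissions of $T_i$ and the decoded message $i$. Since $S_i$ hears only $T_1,\ldots,T_i$, it then finds the transmissions of $S_i$. By induction it recovers all messages whenever the code makes no error. Fano's inequality gives $\sum_iR_i\le3/2$.
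\end{IEEEproof}

Part 1) shows that the coefficient of $\ln\Delta$ in $\Lambda$ cannot be lowered. Part 3) shows that $\Gamma$ cannot be replaced by a factor of smaller order than $\varepsilon^{-1/2}$.

\section{Conclusions}

We showed that an ADT network in characteristic two, whose links fail independently with probabilities bounded away from zero, can run any vector linear code of its wireline counterpart. The loss in rate is a constant with current knowledge of the failures, and logarithmic in $\Delta/p$ with delayed knowledge. Under these assumptions, constructions and impossibility results for linear wireline codes transfer to the wireless network for arbitrary connections, up to those factors. With bi-directional links, this gives an approximate min-cut theorem for multiple unicast that needs only delayed knowledge.

Three questions remain open. The best factor in Theorem \ref{thm:equivalence} lies between orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Identity (\ref{eq:kronecker}) uses characteristic two, and we have not treated other fields. Finally, we do not know whether wireline codes that are nonlinear at the ports can be emulated with a bounded loss.

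\end{document}
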